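\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Het}{\mathcal{H}}

\title{Tight Round Complexity of Non-Convex Hubs and Spokes Learning\\ under a Per-Round Edge Budget and Omniscient Hub Attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hubs and Spokes Learning replaces the server of federated learning by a layer of hubs, with the aim of obtaining resilience from few edges. We determine how many edges resilience to targeted attacks costs. We consider $n$ honest spokes, each with an $L$-smooth non-convex objective, under bounded heterogeneity, in arbitrary dimension and with free local computation. At most $E\ge\max\{n,5q\}$ messages are sent in each round. An omniscient adversary corrupts $q$ hubs per round after seeing that round's graph. For large $n$, small $\eps$ and enough hubs, the minimax number of rounds needed to reach an $\eps$-stationary point from initial gap $\Delta$ is
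\[
\Theta\Big(\frac{L\Delta}{\eps^2}\Big(1+\sqrt{n\,(q/E)^3}\Big)\Big).
\]
Thus, on the linear edge budget of federated learning, the fault-free round complexity can be kept if and only if $q=O(n^{2/3})$. Our algorithm uses possibly corrupted reports as control variates for a few protected audits. The lower bound holds for all randomized protocols, with adaptive graphs, any number of hubs and messages of any length.
\end{abstract}

\section{Introduction}

Federated Learning (FL) averages the updates of $n$ clients over $O(n)$ edges per round, but every update passes through one server \cite{fedavg}. Peer-to-peer methods such as Epidemic Learning \cite{el} remove the server and pay for good mixing with more edges. Sharma et al.\ \cite{hsl} proposed Hubs and Spokes Learning (HSL) as a middle course, in which data-holding spokes communicate only through a layer of hubs. They compare networks by their number of edges per round and prove convergence when no hub fails. They name resilience to targeted attacks as a direction for future analysis.

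This leaves open the question that motivates the architecture: \emph{how many hub failures can a given edge budget absorb without slowing down learning?} Under a targeted attack, random graphs alone offer no protection, because the adversary can corrupt exactly those hubs that a chosen spoke uses. With $q$ corruptions per round, a message is safe only if it travels through $\Omega(q)$ hubs. Protecting every message in this way costs $\Theta(nq)$ edges per round, so the budget of FL covers only $q=O(1)$. Protecting only the messages of a variance-reduced method improves this to $q=O(\sqrt n)$.

\paragraph{The edge cost of resilience:}
We show that the true threshold is $n^{2/3}$. Throughout, spokes are honest, the adversary knows everything except future random bits, local computation is free, the dimension is unrestricted, $n$ is large and the target accuracy is small. Our contributions are as follows.
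\begin{enumerate}
\item \textbf{Algorithm:} Given enough hubs, \emph{Audited HSL} attains the fault-free round complexity $O(L\Delta/\eps^2)$ with $O(n+qn^{1/3})$ edges per round. It has no error floor, and its hubs keep no long-term state.
\item \textbf{Matching Lower Bound:} For every per-round budget $E\ge\max\{n,5q\}$, no protocol improves on Audited HSL by more than a constant factor. The dependence on the heterogeneity is also tight (Theorem~\ref{thm:main}).
\item \textbf{Role of Smoothness:} If the objectives are smooth only in mean square, the threshold falls to $\sqrt n$, and replicated variance reduction is optimal (Theorem~\ref{thm:ms}).
\item \textbf{Peak versus Average Budget:} The polynomial cost is due to the cap on each round. If bursts are allowed and gradients are exact, an average of $O(n+q\log^2n)$ edges per round suffices (Proposition~\ref{prop:burst}).
\end{enumerate}

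\section{Background and Related Work}\label{sec:model}

There are $n$ spokes and $n_h$ hubs. Spoke $i$ has oracle access to $f^{(i)}:\mathbb R^d\to\mathbb R$, and the global objective $F=\frac1n\sum_i f^{(i)}$ satisfies $F(0)-\inf F\le\Delta$. All nodes know the problem parameters and the round number. A \emph{round} has three steps.
\begin{enumerate}
\item \textbf{Compute.} Fresh random bits, private or shared, are drawn. Each node updates its memory and prepares messages for nodes of its choice, except that no message joins two spokes. A spoke may make $Q$ adaptive oracle queries. The protocol may choose any finite $Q$ that does not depend on $d$.
\item \textbf{Attack.} The adversary knows the objectives, all memories, all bits drawn so far and all prepared messages. It selects at most $q\ge1$ hubs. It may overwrite their memory and alter, delete or forge messages to and from them. The selection may change in every round.
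\item \textbf{Deliver.} Each message arrives, marked with its sender.
\end{enumerate}
Every message counts as one edge, whatever its length. A protocol has \emph{budget} $E$ if at most $E$ messages are prepared in each round of every execution on every admissible instance. The push, gossip and pull stages of HSL take a constant number of rounds, since a receiver-driven edge is a request followed by a reply.

After $T$ rounds, spoke 1 performs a last compute step and outputs $\hat x$. The protocol has \emph{accuracy} $\eps$ if $\Ex\|\nabla F(\hat x)\|^2\le\eps^2$ for every dimension, admissible instance and adversary.

\paragraph{Byzantine servers:}
El-Mhamdi et al.\ \cite{byzsgd} and Qi et al.\ \cite{fedms} tolerate faulty servers by letting each client combine the models of many servers. This takes $\Omega(nq)$ edges whenever all clients do so. To our knowledge, no lower bound relating rounds, edges and corrupted servers was known for optimization.

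\paragraph{Byzantine clients:}
When data holders are faulty, heterogeneity forces an error floor \cite{bucketing}, and optimal rates with a trusted server are known \cite{shi}. Giskard \cite{giskard} scales robust aggregation to large serverless networks with committees of logarithmic size. Our adversary cannot alter the data, but it can capture any committee of at most $q$ hubs.

\paragraph{Mobile adversaries:}
Faults that move between rounds go back to Ostrovsky and Yung \cite{oy}. Fischer and Parter \cite{fp} compile general distributed algorithms against mobile edge faults. Their adversary does not see the nodes' random bits, and their protocols may use every edge of the graph in every round.

\paragraph{Techniques we build on:}
The algorithm combines majority relaying \cite{dolev}, the recursive gradient estimator of SARAH, SPIDER and PAGE \cite{sarah,spider,page}, and clipping of gradient differences \cite{clip}. Gorbunov et al.\ \cite{btard} use random checks to ban faulty peers. Our audits ban nobody and only remove bias.

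The hard functions build on the zero-chains of Carmon et al.\ \cite{carmon}, the smoothed progress indicator of Arjevani et al.\ \cite{arjevani}, and the splitting of a chain among machines \cite{as}. Peng, Tang and Jia \cite{peng} recently obtained the tight oracle lower bound for individually smooth finite sums by spreading each link of a chain over many components. We use the same principle with a different construction. Oracle bounds do not settle our problem, because here every spoke may query in every round. Isolating low-degree nodes and showing them a simulated network are classical ideas in Byzantine agreement \cite{dr,flm}. The main new step is to sustain such an attack along a whole chain, against graphs that adapt to it.

\section{Audited Hubs and Spokes Learning}\label{sec:alg}

Let $L$, $\sigma$ and $\Het$ be the smoothness, noise and heterogeneity parameters of Section~\ref{sec:theory}. We write
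\[
\rho=\frac qE,\qquad K=\frac{L\Delta}{\eps^2},\qquad M=\min\Big\{n,\frac{\Het^2}{\eps^2}\Big\}.
\]
Split the spokes into $B=\min\{n,\lfloor E/(5q)\rfloor\}$ groups of size at most $2n/B$. One member of each group is its \emph{leader}, and spoke 1 is a leader. A leader handles its own data locally. Fix a \emph{committee} of $4q+1$ hubs, and give each spoke a list of $b=\lfloor E/n\rfloor$ hubs as in Lemma~\ref{lem:relay}.

\paragraph{Communication:}
There are three operations. Each consists of a push round and a pull round, and hubs erase their memory before each push.
\begin{enumerate}
\item \textbf{Cheap Relay.} One message passes between every spoke and its leader, with a copy through each entry of the spoke's list. A hub forwards at most one message per entry. The receiver takes the value carried by more than $b/2$ copies, or $0$ if there is none.
\item \textbf{Safe Relay.} One message passes between each leader and one member of its choice, with a copy through each committee hub. A hub forwards at most one message per group. The receiver accepts only if $2q+1$ copies agree.
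\item \textbf{Safe Sum.} Each leader sends a vector to the committee. Each committee hub returns the sum to all leaders, who take the majority.
\end{enumerate}

\paragraph{Training:}
Set
\[
\tau=\lceil\rho M\rceil,\qquad \omega=72\rho,\qquad \gamma=\frac1{L(1+\omega\sqrt\tau)},\qquad N=\Big\lceil\frac{4\Delta}{\gamma\eps^2}\Big\rceil .
\]
Let $g^{(i)}(x)$ denote a fresh mini-batch estimate of $\nabla f^{(i)}(x)$ with variance at most $\nu^2=\eps^2/(64\tau)$. All leaders hold the same iterate $x_k$ and gradient estimate $v_k$.

Every $\tau$ iterations they \emph{refresh} $v_k$, using only safe operations. If $M=n$, each leader queries all its members in turn, and $v_k=\frac1n\sum_ig^{(i)}(x_k)$. Otherwise $v_k$ is the mean of $\lceil16M/B\rceil$ independent copies of $\sum_V\frac{|V|}{n}g^{(I_V)}(x_k)$, where $I_V$ is uniform in group $V$. Algorithm~\ref{alg} gives the remaining steps. The audited members are drawn only after the reports have arrived.

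\begin{algorithm}[h]
\caption{Audited HSL}\label{alg}
\begin{algorithmic}
\STATE \textbf{Initialize:} $x_0=0$
\FOR{$k=0$ to $N-1$}
\IF{$\tau$ divides $k$}
\STATE Refresh $v_k$.
\ELSE
\STATE \textbf{Step 1: Report.} By cheap relay, each spoke $i$ is sent $(x_k,x_{k-1})$ and returns $g^{(i)}(x_k)-g^{(i)}(x_{k-1})$. Its leader projects what arrives onto the ball of radius $L\|x_k-x_{k-1}\|$ about $0$, obtaining $r_i$.
\STATE \textbf{Step 2: Audit.} The leader of each group $V$ draws $I_V\in V$ uniformly. By safe relay it sends $(x_k,x_{k-1})$ and obtains $\hat\delta_V=g^{(I_V)}(x_k)-g^{(I_V)}(x_{k-1})$.
\STATE \textbf{Step 3: Sum.} By safe sum, $v_k=v_{k-1}+\frac1n\sum_V\big(\sum_{i\in V}r_i+|V|(\hat\delta_V-r_{I_V})\big)$.
\ENDIF
\STATE $x_{k+1}=x_k-\gamma v_k$
\ENDFOR
\STATE \textbf{Output:} $x_k$ for a uniform $k\in\{0,\dots,N-1\}$
\end{algorithmic}
\end{algorithm}

\section{Theoretical Analysis}\label{sec:theory}

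\subsection{Round Complexity under Targeted Attacks}

We use the same three assumptions as \cite{hsl}. An instance is \emph{admissible} if it satisfies them and has initial gap at most $\Delta$.

\begin{assumption}[Smoothness]\label{as:smooth}
Each $\nabla f^{(i)}$ is $L$-Lipschitz.
\end{assumption}
\begin{assumption}[Bounded Stochastic Noise]\label{as:noise}
A query of spoke $i$ at $x$ returns a fresh unbiased estimate of $\nabla f^{(i)}(x)$ with variance at most $\sigma^2$.
\end{assumption}
\begin{assumption}[Bounded Heterogeneity]\label{as:het}
For every $x$, $\frac1n\sum_i\|\nabla f^{(i)}(x)-\nabla F(x)\|^2\le\Het^2$.
\end{assumption}

\begin{theorem}\label{thm:main}
There is a universal constant $C$ such that the following holds under Assumptions~\ref{as:smooth}--\ref{as:het} whenever $E\ge\max\{n,5q\}$, $M\ge C$ and $K\ge CM^{2/3}$. Let
\[
T^\star=K\big(1+\sqrt{M\rho^3}\big).
\]
\begin{enumerate}
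\item[(a)] If $n_h\ge\min\{E,\;88\,q\,(E/q)^{8n/E}\}$, then Algorithm~\ref{alg} has budget $E$ and reaches accuracy $\eps$ in $O(T^\star)$ rounds.
\item[(b)] For every $n_h$, every protocol with budget $E$ and accuracy $\eps$ needs $\Omega(T^\star)$ rounds, even if queries return exact values and gradients.
\end{enumerate}
\end{theorem}

For fixed $L,\Delta,\Het>0$ and $n\ge C$, the conditions on $M$ and $K$ hold for all small $\eps$, and then $M=n$. The noise $\sigma$ affects only the mini-batch size. The number of hubs required is moderate: it is $O(q(E/q)^\eta)$ when $E\ge8n/\eta$, and $O(q)$ when $E\ge n\log n$.

\begin{theorem}\label{thm:ms}
Replace Assumption~\ref{as:smooth} by the weaker condition $\frac1n\sum_i\|\nabla f^{(i)}(x)-\nabla f^{(i)}(y)\|^2\le L^2\|x-y\|^2$. Under the conditions of Theorem~\ref{thm:main} on $E$, $M$ and $K$, and for any $n_h\ge4q+1$, the minimax number of rounds is $\Theta\big(K(1+\rho\sqrt M)\big)$.
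\end{theorem}

\subsection{Origin of the Exponent}

The adversary can spoil only an $O(\rho)$ fraction of the reports, and the budget pays for about $1/\rho$ audits per round. Each iteration therefore adds relative variance $O(\rho^2)$. Refreshes are affordable every $\rho M$ iterations, so the accumulated variance is $O(M\rho^3)$. Its square root is the slowdown.

In the lower bound, each link of a chain is split into $s\asymp\rho M$ shares, held by about $\rho n$ random spokes. The adversary shows these holders a simulated network in which the previous link is never completed. It shows everyone else a simulation in which the holders hold nothing. Both simulations are legal executions on admissible instances, so both obey the budget. As a result, the protocol frees only $O(1)$ holders per round on average, and a link takes $\Omega(s)$ rounds. Smoothness permits about $K\rho/\sqrt s$ links, which gives $K\sqrt{M\rho^3}$ rounds.

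\section{Comparison of Edge Budgets}

Table~\ref{tab} lists the budgets that preserve the fault-free complexity of $O(K)$ rounds.

\begin{table}[h]
\centering\small
\begin{tabular}{llll}
\toprule
Method & Edges per round & $q$ at $\Theta(n)$ edges & Status\\
\midrule
Replicate every message & $nq$ & $1$ & baseline\\
Replicated variance reduction & $n+q\,n^{1/2}$ & $n^{1/2}$ & optimal in Theorem~\ref{thm:ms}\\
Audited HSL & $n+q\,n^{1/3}$ & $n^{2/3}$ & optimal in Theorem~\ref{thm:main}\\
Bursts ($\sigma=0$, $K\ge n$) & $n+q\log^2n$ on average & $n/\log^2n$ & upper bound only\\
\bottomrule
\end{tabular}
\caption{Orders of magnitude for $M=n$. Optimality is among per-round budgets $E\ge\max\{n,5q\}$.}\label{tab}
\end{table}

\paragraph{Comparison with the HSL rate:}
The fault-free bound of \cite{hsl} contains the term $(L^2\Delta^2\beta_{HSL}(\sigma^2+\Het^2)/T^2)^{1/3}$, where $\beta_{HSL}$ bounds the consensus distance ratio. When $M<n$, solving Theorem~\ref{thm:main} for the accuracy gives
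\[
\eps^2\asymp\sqrt[3]{\frac{L^2\Delta^2\,(q/E)^3\,\Het^2}{T^2}}+\frac{L\Delta}{T}.
\]
In this range a targeted attack has the effect of a consensus distance ratio $(q/E)^3$ that no choice of graph can reduce.

\section{Discussion}

A layer of untrusted hubs can absorb order $n^{2/3}$ targeted corruptions per round at the edge and round cost of FL, and no more. Beyond $\sqrt n$ corruptions, our algorithm keeps this cost by using messages that may be corrupted.

The result has definite limits. Spokes, including the leaders, are honest. The lower bound needs a very large dimension, a cap on every round, and an adversary who reads all memory, so it does not apply to systems protected by secret keys. We count rounds and edges, not samples. The optimal trade-off with faulty spokes, with one sample per round, or with convex objectives remains open.

\appendix

\section{Useful Lemmas}

The lemmas below are proved in Appendix~\ref{app:proofs}. All implied constants are universal.

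\subsection{The Algorithm}

\begin{lemma}[Relays]\label{lem:relay}
Let $E\ge\max\{n,5q\}$. All three operations have budget $E$, and the safe operations always succeed. If $n_h$ is as in Theorem~\ref{thm:main}(a), there are lists for which every cheap relay fails for at most $32\rho n$ spokes.
\end{lemma}

\begin{lemma}[Estimation error]\label{lem:error}
With these lists, against every adversary,
\[
\sum_{k<N}\Ex\|v_k-\nabla F(x_k)\|^2\le\frac{N\eps^2}4+\tau\omega^2L^2\sum_{k<N}\Ex\|x_{k+1}-x_k\|^2 .
\]
\end{lemma}

\subsection{The Hard Instances}

Fix positive integers $J,s,h,D$ with $4\mid s$, $s\mid h$ and $h\le n/2$, and put $p=h/n$. The chain has \emph{links} $j=0,\dots,J$. Link $j$ has \emph{shares} $(j,a)$ for $a\in[s]$.

\paragraph{Random choices:}
Let $S_0$ be a uniform $h$-subset of the spokes, and let $S_j$ be a uniform $h$-subset of the complement of $S_{j-1}$. Draw a uniform map $a_j:S_j\to[s]$ that takes each value $h/s$ times. Spoke $i\in S_j$ \emph{holds} the share $(j,a_j(i))$, and we call the pair $(j,i)$ a \emph{slot}. Each share also gets an independent uniform \emph{label} $\pi(j,a)\in[D]$. For $x\in\mathbb R^{(J+1)\times s\times D}$ put
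\[
y_{j,a}=x_{j,a,\pi(j,a)},\qquad z_{j,a}=\sqrt s\,y_{j,a}.
\]

\paragraph{Functions:}
Fix smooth nondecreasing functions $\theta,\chi$ with bounded first and second derivatives. We require $\theta=0$ on $(-\infty,\frac12]$, $\theta=1$ on $[\frac34,\infty)$, $\chi(t)=t$ on $[-1,1]$, and $|\chi(t)|\le\min\{|t|,2\}$. Let $R=C_0\sqrt J$ for a large universal constant $C_0$. Set $G_{-1}=1$ and
\begin{gather*}
\alpha_j=\frac1s\sum_a\theta(z_{j,a}),\qquad G_j=\theta(\alpha_j),\qquad U_j=\theta(2\alpha_j),\qquad
W_j=G_{j-1}\Big(1-\theta\Big(\sum_{l\ge j}U_l^2\Big)\Big),\\
\Phi=-\sum_{j=0}^J\frac{G_{j-1}}s\sum_a\big(2+\chi(z_{j,a})\big),\qquad
\kappa=1-\theta\big(\|x\|^2/R^2\big),\qquad u_{j,a}=\kappa\,W_j\,\chi(y_{j,a}).
\end{gather*}
For a set $A$ of slots, \emph{instance $A$} consists of the functions
\begin{equation}\label{eq:inst}
f_A^{(i)}=\underbrace{\frac{\|x\|^2}4+\kappa\Phi+\frac1{\sqrt s}\sum_{j,a}u_{j,a}}_{\text{common part}}-\frac{\sqrt s}p\sum_{j:(j,i)\in A}u_{j,a_j(i)},
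\end{equation}
with average $F_A$. In the \emph{full} instance $A$ contains all slots. There the terms $u_{j,a}$ cancel on average, so $F=\|x\|^2/4+\kappa\Phi$.

\begin{lemma}[Regularity]\label{lem:reg}
There is a universal $C_1$ such that, for every $A$ and $x$:
\begin{enumerate}
\item $\|\nabla^2f_A^{(i)}\|\le C_1\sqrt s/p$ for all $i$, and $\big(\frac1n\sum_i\|\nabla^2f_A^{(i)}\|^2\big)^{1/2}\le C_1\sqrt{s/p}$;
\item $\frac1n\sum_i\|\nabla f_A^{(i)}-\nabla F_A\|^2\le C_1s/p$;
\item $F_A(0)-\inf F_A\le9J$;
\item in the full instance, $\|\nabla F(x)\|\ge\frac14$ if $\|x\|>R$ or $G_J(x)<1$.
\end{enumerate}
\end{lemma}

\paragraph{Truncated oracles:}
Let $X\subseteq S_j$. Write $A(j,X)$ for the set of all slots of links below $j$ together with the slots $(j,i)$, $i\in X$. The \emph{hidden set} $Z(j,X)$ consists of all shares of links above $j$ and those shares of link $j$ that no member of $X$ holds. The oracle $\mathcal O(j,X)$ answers according to instance $A(j,X)$, with $y_{l,a}$ and $z_{l,a}$ replaced by $0$ for every $(l,a)\in Z(j,X)$. It does not depend on the labels of hidden shares. A point $x$ \emph{hits} the share $(l,a)$ if $\|x\|\le R$ and $|z_{l,a}|>\frac14$.

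\begin{lemma}[Locality]\label{lem:local}
Let $|X|\le s/4$ and $A\supseteq A(j,X)$. Let $i$ be a spoke such that $(j,i)\in A$ only if $i\in X$. If $x$ hits no share in $Z(j,X)$, then $\mathcal O(j,X)$ returns to spoke $i$ the value and gradient of $f_A^{(i)}$ at $x$. Moreover, $\|x\|>R$ or $G_J(x)=0$.
\end{lemma}

\subsection{The Simulation}

Let $w=\lceil2/\rho\rceil$ and assume $wh\le n/100$. Fix a protocol and its random bits. We treat its output as one more query in round $T+1$, and let it be silent from then on. A \emph{configuration} consists of the round number and all memories.

The simulation has phases $j=1,\dots,J$, and $X_0=\emptyset$. Phase $j$ runs two copies of the whole network, \emph{main} and \emph{shadow}, with the same bits and from a common configuration. For $j=1$ this is the initial configuration. At the start of the phase, $X_j=\emptyset$ and all spokes outside $S_{j-1}$ are \emph{candidates}. Each round proceeds as follows.
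\begin{enumerate}
\item Both copies compute. Queries are answered by $\mathcal O(j,X_j)$ in the main copy and by $\mathcal O(j-1,X_{j-1})$ in the shadow copy.
\item Let $\deg(i)$ count the messages to or from spoke $i$ prepared in the two copies. Sort the candidates by decreasing degree, breaking ties by index. Let $k\in\{0,\dots,h-|X_j|\}$ be the largest integer such that the first $kw$ candidates include at least $k$ members of $S_j$.
\item If $|X_j|+k>s/4$, cancel this round in both copies and end the phase.
\item Otherwise \emph{expose} the first $kw$ candidates. They cease to be candidates, and those in $S_j$ join $X_j$. For each spoke that joins, replace its memory and outgoing messages in the main copy by those in the shadow copy. Then deliver the messages within each copy.
\end{enumerate}
By maximality, exactly $k$ spokes join $X_j$. Since $wh\le n/100$, there are always enough candidates. The phase also ends after $s/4$ completed rounds.

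For $X_j\subseteq Y\subseteq S_j$, let $\mathcal C(Y)$ be the configuration in which spokes in $Y\setminus X_j$ have their shadow memory and all other nodes have their main memory. The next phase starts from $\mathcal C(S_j)$.

\begin{lemma}[Duration]\label{lem:long}
With probability at least $7/8$, the simulation completes more than $Js/8$ rounds.
\end{lemma}

\begin{lemma}[No guessing]\label{lem:guess}
If $D$ is large enough in terms of $n,J,s,Q$, then with probability at least $7/8$ no query hits a share hidden by the oracle that answers it.
\end{lemma}

\begin{lemma}[Realization]\label{lem:attack}
Suppose the protocol has budget $E$ on every instance $A$. There is an adversary for the full instance such that, on the event of Lemma~\ref{lem:guess}, in every completed round each spoke performs the same compute step as one of its two copies.
\end{lemma}

\section{Proof of Theorems~\ref{thm:main} and~\ref{thm:ms}}

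\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Smoothness of $F$ and the identity $2\langle a,b\rangle=\|a\|^2+\|b\|^2-\|a-b\|^2$ give
\[
F(x_{k+1})\le F(x_k)-\frac\gamma2\|\nabla F(x_k)\|^2+\frac\gamma2\|v_k-\nabla F(x_k)\|^2-\frac12\Big(\frac1\gamma-L\Big)\|x_{k+1}-x_k\|^2 .
\]
Sum over $k$ and apply Lemma~\ref{lem:error}. Since $1/\gamma-L=L\omega\sqrt\tau\ge\gamma\tau\omega^2L^2$, the squared step lengths have a nonpositive coefficient. Hence
\[
\frac1N\sum_{k<N}\Ex\|\nabla F(x_k)\|^2\le\frac{2\Delta}{\gamma N}+\frac{\eps^2}4\le\eps^2 .
\]
Either $B=n$ or $B\ge1/(10\rho)$, so a refresh takes $O(1+M/B)=O(\tau)$ rounds. Other iterations take $O(1)$ rounds, and the total is $O(N+\tau)$. From $\rho\sqrt\tau\le1+\sqrt{M\rho^3}$ we get $N=O(T^\star)$. Finally, $\tau\le1+M^{2/3}(M\rho^3)^{1/3}=O(T^\star)$, because $K\ge M^{2/3}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
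\textbf{Scaling.} Given $s$ and $h$, put $\bar L=C_1\sqrt s/p$ and $J=\lfloor K/(576\bar L)\rfloor$. Replace every function $f$ in the instances and oracles by
\[
x\mapsto\frac{64\eps^2\bar L}{L}\,f\Big(\frac{Lx}{8\eps\bar L}\Big),
\]
and measure hits in the rescaled variable. Gradients are multiplied by $8\eps$ and Hessians by $L/\bar L$. By Lemma~\ref{lem:reg}, every instance $A$ is then admissible, provided that
\begin{equation}\label{eq:adm}
64\,C_1\,s/p\le M .
\end{equation}
The gradient bound in Lemma~\ref{lem:reg}(4) becomes $2\eps$.

\textbf{The term $K$.} Take $s=4$ and $h=4\lfloor n/8\rfloor$. Then $p\ge1/4$, and for large $C$ we have \eqref{eq:adm} and $J=\Theta(K)$. Run the protocol without any attack. In round $t\le J-1$, answer the spokes outside $S_t$ by $\mathcal O(t,\emptyset)$. Answer those in $S_t$, which lie outside $S_{t+1}$, by $\mathcal O(t+1,\emptyset)$.

Rounds before $t$ use only labels of links below $t$. Thus every query is independent of the labels hidden from it. The union bound in the proof of Lemma~\ref{lem:guess} shows that, for large $D$, no hidden share is hit with probability at least $7/8$. On that event, by Lemma~\ref{lem:local}, this run is the true run on the full instance. If $T+1\le J-1$, its output has $\|\nabla F(\hat x)\|\ge2\eps$. Averaging over the instance contradicts accuracy $\eps$, so $T=\Omega(K)$.

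\textbf{The term $K\sqrt{M\rho^3}$.} Fix $c=\min\{1/1200,\,1/(64\cdot2400\,C_1)\}$. If $M\rho^3<1/c$, the previous bound suffices. Otherwise set
\[
s=4\lfloor c\rho M\rfloor,\qquad h=s\Big\lfloor\frac{\rho n}{300s}\Big\rfloor .
\]
Then $2c\rho M\le s\le4c\rho M\le\rho n/300$, and so $\rho/600\le p\le\rho/300$. It follows that $s/p\le2400cM$, which gives \eqref{eq:adm}. Since $w\le3/\rho$, we also have $wh\le n/100$. As $1/\rho\le M^{1/3}$,
\[
\bar L=\Theta\big(\sqrt{M/\rho}\big)=O(M^{2/3}).
\]
For large $C$ this gives $J\ge4$ and $J=\Theta(K\sqrt{\rho/M})$.

Suppose that $T+1\le Js/8$. For any fixed bits, the events of Lemmas~\ref{lem:long} and~\ref{lem:guess} hold together with probability at least $3/4$. Against the adversary of Lemma~\ref{lem:attack}, the output is then a query made in one of the copies. Lemmas~\ref{lem:local} and~\ref{lem:reg}(4) give $\|\nabla F(\hat x)\|\ge2\eps$. By averaging, some fixed full instance has $\Ex\|\nabla F(\hat x)\|^2\ge3\eps^2$ over the bits. This is a contradiction, so
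\[
T>Js/8-1=\Omega\big(K\sqrt{M\rho^3}\big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ms}]
For the upper bound, omit Step 1, set all $r_i=0$, and take $\omega=\sqrt{20\rho}$. Only the committee is used. If $B<n$, inequality \eqref{eq:var} below bounds the conditional variance of an update by $20\rho L^2\|x_k-x_{k-1}\|^2+4\nu^2$. If $B=n$, only the mini-batch noise remains. So the conclusion of Lemma~\ref{lem:error} holds with this $\omega$. Since $F$ is still $L$-smooth, the proof of Theorem~\ref{thm:main}(a) gives
\[
O\big(K(1+\sqrt{\rho\tau})+\tau\big)=O\big(K(1+\rho\sqrt M)\big)
\]
rounds, where we used $K\ge\sqrt M$.

For the lower bound, the term $\Omega(K)$ is unchanged, so assume $M\rho^2\ge1/c$. Choose $s$ and $h$ as above, but scale with $\bar L=C_1\sqrt{s/p}=\Theta(\sqrt M)$. Integrating the second bound of Lemma~\ref{lem:reg}(1) along a segment shows that all instances are admissible. Now $J=\Theta(K/\sqrt M)$, and the same argument gives $T=\Omega(Js)=\Omega(K\rho\sqrt M)$.
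\end{proof}

\section{Additional Results and Remarks}

The next protocol is not bound by a per-round cap. It uses the dyadic decomposition familiar from tree counters \cite{tree}.

\begin{proposition}\label{prop:burst}
Suppose Assumption~\ref{as:smooth} holds, $\sigma=0$, $n\ge2$ and $K\ge1$. With sufficiently many hubs, a deterministic protocol reaches accuracy $\eps$ in $O(K)$ rounds, using $O\big(K(n+q\log^2n)+nq\big)$ edges in total.
\end{proposition}

\begin{proof}
Let spoke 1 lead all spokes. Put $\Lambda=\lceil\log_2n\rceil$ and $\eta=\eps/(4L)$, and take steps $x_{k+1}=x_k-\eta v_k/\|v_k\|$. If $2^\Lambda$ divides $k$, compute $v_k=\nabla F(x_k)$ through the committee, using $O(nq)$ edges.

Otherwise $k$ is an odd multiple of $2^l$ for some $l<\Lambda$. Collect the differences $\nabla f^{(i)}(x_k)-\nabla f^{(i)}(x_{k-2^l})$ by cheap relays with budget $E_l=n+128\cdot2^lq\Lambda$. Project each onto the ball of radius $2^lL\eta$, and add their mean to $v_{k-2^l}$ to obtain $v_k$. By Lemma~\ref{lem:relay}, this adds an error of at most
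\[
\frac{64q}{E_l}\cdot2\cdot2^lL\eta\le\frac{L\eta}{\Lambda}.
\]
At most $\Lambda$ such errors accumulate, so $\|v_k-\nabla F(x_k)\|\le\eps/4$.

Output the first $x_k$ with $\|v_k\|\le\eps/2$. Each earlier step decreases $F$ by at least $\eta(\eps/2-\eps/4-\eps/8)=\eps^2/(32L)$, so there are at most $32K$ steps. The number of edges is $O\big(\sum_{l<\Lambda}K2^{-l}E_l+(1+K/n)nq\big)$, as claimed.
\end{proof}

\begin{remark}[Flat networks]
Theorem~\ref{thm:main}(b) also applies, up to constants, when spokes communicate directly and $2q$ directed links are corrupted per round. Give each link its own forwarding hub. This turns a $T$-round protocol with budget $E$ into a $2T$-round protocol in our model with budget $E+q$. Adding a trusted server with corruptible links does not help, because spoke 1 can simulate it.
\end{remark}

\begin{remark}[Load and dissemination]
In Algorithm~\ref{alg}, a message carries at most two vectors and an index. Each spoke is incident to $O(q)$ prepared messages per round: cheap relays occur only if $B<n$, and then $|V|b\le2E/B\le20q$. The safe operations deliver the output to every spoke in $O(1+\rho n)$ further rounds.
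\end{remark}

\section{Proof of Lemmas}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:relay}}

The forwarding limits ensure that a round has at most $nb\le E$ or $B(4q+1)\le E$ prepared messages, whatever the hubs' memories contain. An operation lasts two rounds, so the adversary touches at most $2q$ hubs during it. At least $2q+1$ committee hubs are untouched. Hence safe operations succeed, and no forged safe message is accepted.

Say that a set of $2q$ hubs \emph{covers} a spoke if it contains at least half of the entries of that spoke's list. A cheap relay fails only for covered spokes. If $n_h\ge E$, use $nb$ distinct hubs. Then at most $4q/b\le8\rho n$ spokes are covered, since $b\ge E/(2n)$.

Otherwise put $\lambda=n_h/(8q)\ge11(E/q)^{4/b}$, and draw all entries independently and uniformly. A fixed set covers a fixed spoke with probability at most $2^b(2q/n_h)^{b/2}=\lambda^{-b/2}$. Let $m=\lceil16q/b\rceil$, so that $en/m\le E/q$. Some set covers $m$ spokes with probability at most
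\[
\binom{n_h}{2q}\binom nm\lambda^{-bm/2}
\le(4e\lambda)^{2q}\lambda^{-4q}\Big(\frac Eq\,\lambda^{-b/4}\Big)^m
\le\Big(\frac{4e}\lambda\Big)^{2q}<1 .
\]
So for some choice of lists, every set covers at most $m-1<16q/b\le32\rho n$ spokes. \qed

\subsection{Proof of Lemma~\ref{lem:error}}

Put $e_k=v_k-\nabla F(x_k)$. A refresh is unbiased. If $M=n$, its variance is at most $\nu^2$. Otherwise, by independence across groups and $|V|/n\le2/B$, each of the averaged copies has variance at most
\[
\sum_V\frac{|V|^2}{n^2}\Big(\frac1{|V|}\sum_{i\in V}\|\nabla f^{(i)}(x_k)-\nabla F(x_k)\|^2+\nu^2\Big)\le\frac2B(\Het^2+\nu^2).
\]
In both cases $\Ex\|e_k\|^2\le\eps^2/8+\nu^2$ after a refresh.

For any other $k$, let $\delta_i=\nabla f^{(i)}(x_k)-\nabla f^{(i)}(x_{k-1})$. Let $\mathcal F_k$ be the history up to the delivery of the reports. It determines $e_{k-1}$ and every $\delta_i$ and $r_i$. The audits are drawn afterwards and are delivered correctly, so $\Ex[e_k-e_{k-1}\mid\mathcal F_k]=0$. The same variance calculation gives
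\begin{equation}\label{eq:var}
\Ex\big[\|e_k-e_{k-1}\|^2\mid\mathcal F_k\big]\le\frac2B\Big(\frac1n\sum_i\|\delta_i-r_i\|^2+2\nu^2\Big).
\end{equation}

Call a spoke \emph{spoiled} if one of its two cheap relays fails. At most $64\rho n$ spokes are spoiled, and none are if $B=n$. Both $\delta_i$ and $r_i$ lie in the projection ball, so a spoiled spoke has $\|\delta_i-r_i\|\le2L\|x_k-x_{k-1}\|$.

For an unspoiled spoke, projection does not increase the distance to $\delta_i$. The total contribution of these spokes is therefore at most the sum of squared mini-batch errors over all spokes that received the correct pair of points. Mini-batches are drawn after reception, so this sum has expectation at most $2n\nu^2$. Using $2/B\le20\rho$ when $B<n$, we obtain
\[
\Ex\|e_k\|^2\le\Ex\|e_{k-1}\|^2+5120\rho^2L^2\,\Ex\|x_k-x_{k-1}\|^2+8\nu^2 .
\]
Unroll this back to the last refresh and sum over $k$. Each step length appears at most $\tau$ times. The claim follows from $5120\rho^2\le\omega^2$ and $8\tau\nu^2=\eps^2/8$. \qed

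\subsection{Proof of Lemma~\ref{lem:reg}}

Call a function \emph{tame} if its value, gradient and Hessian are bounded by a universal constant. For $\psi\in\{\theta,\chi\}$, the function $\frac1s\sum_a\psi(z_{j,a})$ has $s$ partial derivatives of size $O(s^{-1/2})$ and a diagonal Hessian with entries $O(1)$. It is therefore tame, and so are $G_j$, $U_j$ and the $j$-th term of $\Phi$.

Terms of $\Phi$ with indices of equal parity depend on disjoint variables. Hence
\[
-4(J+1)\le\Phi\le0,\qquad\|\nabla\Phi\|=O(\sqrt J),\qquad\|\nabla^2\Phi\|=O(1).
\]
We have $\|\nabla\kappa\|=O(1/R)$, $\|\nabla^2\kappa\|=O(1/R^2)$ and $R\ge\sqrt J$. So the same bounds hold for $\kappa\Phi$, with constants independent of $C_0$.

The function $\Psi_j=\sum_{l\ge j}U_l^2$ has a bounded block-diagonal Hessian and satisfies $\|\nabla\Psi_j\|^2=O(\Psi_j)$. Since $\theta'$ and $\theta''$ vanish above $1$, the function $\theta(\Psi_j)$ is tame. Thus $W_j$ and $u_{j,a}$ are tame.

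The support of $W_j$ lies in the closed set
\[
\big\{\alpha_{j-1}\ge\tfrac12\big\}\cap\big\{\alpha_l\le\tfrac38\text{ for all }l\ge j\big\},
\]
where the first condition is omitted for $j=0$. These sets are pairwise disjoint. Near any point, the functions $u_{j,a}$ therefore vanish identically for all but at most one $j$.

\emph{Parts 1 and 2.} The common part in \eqref{eq:inst} has Hessian $O(\sqrt s)$. The remaining part has gradient and Hessian $O(\sqrt s/p)$. Near any given point, it vanishes for all but $pn$ spokes. This gives Part 1. Part 2 follows because the variance of the gradients is at most their mean squared distance from the gradient of the common part.

\emph{Part 3.} We have $F_A=\|x\|^2/4+\kappa\Phi+s^{-1/2}\sum_{j,a}c_{j,a}u_{j,a}$ for some $c_{j,a}\in[0,1]$. Only one $j$ contributes to the last sum, and $s^{-1/2}\sum_a|y_{j,a}|\le\|x\|$. So
\[
F_A\ge\|x\|^2/4-4(J+1)-\|x\|\ge-4J-5,
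\]
while $F_A(0)\le0$.

\emph{Part 4.} If $\|x\|^2\ge R^2/2$, then $\|\nabla F\|\ge R/(2\sqrt2)-O(\sqrt J)\ge1$ for large $C_0$. Otherwise $\kappa=1$ near $x$. Let $j$ be the first index with $G_j<1$. Then $G_{j-1}=1$ and $\alpha_j<\frac34$, so more than $s/4$ values of $a$ have $z_{j,a}<\frac34$. Since $G_j$ is nondecreasing in $y_{j,a}$ and $2+\chi\ge0$, each of them satisfies
\[
\frac{\partial F}{\partial y_{j,a}}\le\frac1{\sqrt s}\Big(\frac{z_{j,a}}2-\chi'(z_{j,a})\Big)\le-\frac1{2\sqrt s}.
\]
The last step uses $\chi'=1$ on $[-1,1]$ and $\chi'\ge0$ below $-1$. Hence $\|\nabla F\|\ge\frac14$. \qed

\subsection{Proof of Lemma~\ref{lem:local}}

If $\|x\|>R$, both functions equal $\|\cdot\|^2/4$ near $x$. Otherwise, all hidden shares have $|z_{l,a}|<\frac12$ in a neighborhood of $x$. There $\alpha_j\le|X|/s\le\frac14$, and $\alpha_l=0$ for $l>j$. Thus $G_l=U_l=0$ for all $l\ge j$, and in particular $G_J=0$. It follows that $W_j=G_{j-1}$ and that $W_l=0$ for $l>j$. These identities remain true when the hidden variables are replaced by $0$.

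Consequently, all terms of links above $j$ vanish, whichever of their slots lie in $A$. The terms of links below $j$ do not depend on the hidden variables. Link $j$ contributes
\[
-\frac{\kappa\,G_{j-1}}s\sum_a\Big(2+\chi(z_{j,a})-\sqrt s\,\chi(z_{j,a}/\sqrt s)\Big)
\]
to the common part, and a summand equals $2$ whenever $|z_{j,a}|\le1$. Finally, $(j,i)\in A$ exactly when $i\in X$, and in that case the share of $i$ is not hidden. The two functions therefore agree near $x$. \qed

\subsection{Proof of Lemma~\ref{lem:long}}

Fix a phase $j$, and condition on the labels and on $(S_l,a_l)$ for $l<j$. This fixes the starting configuration and the shadow copy. Suppose a round of the phase is cancelled. List the values of $k$ up to and including that round, and pad the list with zeros. We obtain a sequence $(k_1,\dots,k_{s/4})$ whose sum $m$ satisfies $s/4<m\le h$. There are at most $2^{m+s/4}\le4^m$ such sequences with sum $m$.

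For a fixed sequence, consider the modified phase that exposes the first $k_tw$ candidates in its $t$-th round and never cancels. This process learns about $(S_j,a_j)$ only through the spokes it has exposed. Given the past, each newly exposed spoke therefore lies in $S_j$ with probability at most
\[
\frac h{n-h-wh}\le\frac{2h}n .
\]
The probability that its $mw$ exposures find at least $m$ members of $S_j$ is at most
\[
\binom{mw}m\Big(\frac{2h}n\Big)^m\le\Big(\frac{2ewh}n\Big)^m\le\Big(\frac e{50}\Big)^m .
\]
If the true phase produces this sequence, the two processes agree up to the cancellation, and the modified one does find $m$ members. The phase thus ends by cancellation with probability at most $\sum_{m\ge2}(4e/50)^m<1/16$.

By Markov's inequality, with probability at least $7/8$ fewer than $J/2$ phases end by cancellation. Each of the others completes $s/4$ rounds. \qed

\subsection{Proof of Lemma~\ref{lem:guess}}

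Condition on all $(S_j,a_j)$, and reveal a label only when an oracle that does not hide it is first used. In each phase, generate all $s/4$ rounds of the shadow copy before running the main copy. This is possible because the main copy never influences the shadow. In this order the hidden sets only shrink. So when a query is made, the labels hidden by its oracle are still uniform given the past.

A point with $\|x\|\le R$ has at most $16sR^2$ coordinates of absolute value above $1/(4\sqrt s)$. It therefore hits a given hidden share with probability at most $16sR^2/D$. There are $(J+1)s$ shares and at most $Jsn(Q+1)$ queries. A union bound finishes the proof for large $D$. \qed

\subsection{Proof of Lemma~\ref{lem:attack}}

Work on the event of Lemma~\ref{lem:guess}. Call a configuration \emph{reachable on $A$} if, with the fixed bits, some sequence of legal attacks leads the protocol to it on instance $A$. We prove the following by induction over the simulation.

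\medskip\noindent
\textbf{Invariant.} \emph{At every round boundary of phase $j$, let $X_j\subseteq Y\subseteq S_j$, and let $A\supseteq A(j,X_j)$ have all its link-$j$ slots at spokes of $Y$. Then $\mathcal C(Y)$ is reachable on $A$. Moreover, the shadow configuration is reachable on $A(j-1,X_{j-1})$.}

\medskip\noindent
\emph{Start of a phase.} Both copies are in the same configuration. For $j=1$ it is the initial one. For $j>1$, the invariant of the previous phase with $Y=S_{j-1}$ shows that it is reachable on every $A\supseteq A(j-1,X_{j-1})$. This gives both assertions.

\medskip\noindent
\emph{Both copies obey the budget.} Consider a round that is completed. Let $X$ and $X'$ be the values of $X_j$ before and after it. Taking $Y=X$ in the invariant shows that the main configuration is reachable on $A(j,X)$. By Lemma~\ref{lem:local}, the main copy computes exactly as the protocol does on that instance, so it prepares at most $E$ messages. The same holds for the shadow copy on $A(j-1,X_{j-1})$. The shadow is not attacked, so its next configuration is again reachable. Each message involves at most one spoke, and hence $\sum_i\deg(i)\le2E$.

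\medskip\noindent
\emph{The unexposed holders have small degree.} By maximality of $k$, the $m$-th member of $S_j\setminus X'$ in the sorted list has position greater than $(k+m)w$. Its degree is at most the mean degree in positions $(m-1)w+1,\dots,mw$. Summing over $m$ gives
\begin{equation}\label{eq:deg}
\sum_{i\in S_j\setminus X'}\deg(i)\le\frac{2E}w\le q .
\end{equation}

\medskip\noindent
\emph{The attack.} Take a pair $(Y,A)$ that satisfies the hypotheses for $X'$. It also satisfies them for $X$, so the protocol on $A$ can begin the round in $\mathcal C(Y)$.

A spoke in $Y\setminus X$ lies outside $S_{j-1}$. By Lemma~\ref{lem:local} applied to $(j-1,X_{j-1})$, it computes as in the shadow copy. Any other spoke has a link-$j$ slot in $A$ only if it lies in $X$. By Lemma~\ref{lem:local} applied to $(j,X)$, it computes as in the main copy. The hubs also compute as in the main copy. After the replacement in Step 4, the spokes in $X'\setminus X$ agree with the main copy as well.

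The adversary now corrupts every hub that exchanges a message with a spoke of $Y\setminus X'$ in either copy. By \eqref{eq:deg} there are at most $q$ such hubs. It replaces the messages sent by these spokes with those they send in the main copy. It replaces the messages addressed to them with those they receive in the shadow copy. It changes nothing else. After delivery the configuration is the new $\mathcal C(Y)$, which proves the invariant.

\medskip
Finally, take $A$ to be the full instance and $Y=S_j$ in every phase. The attacks above then form a single execution, in which each spoke computes as one of its two copies. The attack in round $t$ depends only on the instance and on the bits of rounds up to $t$, even if cancellations end one or more phases in that round. The adversary can therefore run the simulation online. If the simulation ends, or ever calls for more than $q$ hubs, the adversary stops attacking. It is thus legal in all executions, and by \eqref{eq:deg} the second case does not occur on the event of Lemma~\ref{lem:guess}. \qed

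\end{document}
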